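# How Far the Lower Side of the *Sum of Weights of Distinct Values* Constraint Can Be Compressed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower side of the *sum of weights of distinct values* constraint asks whether the cost can be kept within a given bound. We determine how far such an instance can be shrunk when its domains contain $k$ holes in total and its weights are integers between $0$ and $W$. It can be compressed in polynomial time to a string of $O(kW\log(2kW))$ bits. For unit weights this is nearly linear in $k$, whereas the known kernel is quadratic. The bound is nearly optimal: unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there are no fixed $\alpha\ge0$ and $\varepsilon>0$ for which the instances with $W\le k^\alpha$ can be compressed to $O(k^{1+\alpha-\varepsilon})$ bits. Under the same hypothesis there is no kernel of size polynomial in $k$, even if the only weights are two consecutive integers. Finally, without any hypothesis, recording the optimal costs obtained by branching on $k$ holes can require $2^k-1$ bits.

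**Keywords:** Constraint Programming, Global Constraint, Holes, Kernelization, Lower Bound, Comparator Network.

## 1 Introduction

Beldiceanu, Carlsson and Thiel [1] introduced the *sum of weights of distinct values* constraint, in which each value used by the assignment variables is paid for once. Their algorithm for the minimum cost starts by discarding redundant variables, and it is exact when every domain is an interval. For domains with holes they give partial deduction rules, and they suggest branching over the intervals that make up each domain [1, Sect. 8].

This raises the question of how much of an instance must be kept when holes are few. For unit weights, Gaspers and Szeider [7] showed that an instance with $k$ holes reduces to one with $O(k^2)$ variables and values. We know of no improvement on this bound, and of no corresponding result with weights.

This article shows that, with weights up to $W$, the answer is essentially $kW$ bits:

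- A string of $O(kW\log(2kW))$ bits, computable in polynomial time, determines the optimal costs of all branches up to a common additive constant (Proposition 10).
- For $4\le W\le 2^k$, such strings need $\Omega(kW/\log^2W)$ bits in the worst case, however they are computed (Proposition 3).
- Even if only the yes/no answer has to be preserved, the best exponent of $k$ that polynomial-time compression can reach for $W\le k^\alpha$ is $1+\alpha$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Propositions 5 and 10).

The lower bounds use only the weights $W-1$ and $W$. Under the stated hypothesis, a difference of one unit between weights is therefore enough to rule out any kernel polynomial in $k$.

Sect. 2 constructs interval variables whose weights store an arbitrary truth table. Sect. 3 derives the compression lower bound, and Sect. 4 proves the upper bound. Sect. 5 positions the results and methods with respect to earlier work.

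**Notations and Conventions**

- The values are $1,\dots,m$, and value $v$ has an integer weight $w(v)$ with $0\le w(v)\le W$, where $W\ge1$. Domains are non-empty.
- A *cover* is a set of values that meets every domain. Weights are non-negative, so the least cost of an assignment is the least weight $\mathrm{opt}$ of a cover. The *lower side* is the problem of deciding whether $\mathrm{opt}\le C$ for a given $C$.
- A domain made of $j$ maximal intervals has $j-1$ *holes*, and $k\ge1$ is the total number of holes. An *interval variable* has none. The maximal intervals of the other variables are called *pieces*. There are $K\le2k$ pieces.
- For a set $X$ of pieces, $F(X)$ is the least weight of a set that meets the domains of all interval variables and every piece in $X$. A *branch* consists of one piece of each variable that has a hole. Thus $\mathrm{opt}$ is the minimum of $F$ over the branches.
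- A *summary* of an instance is a string from which a fixed decoder, without seeing the instance, obtains $F(X)-F(X')$ for any two branches $X,X'$.
- A *compression* is a polynomial-time many-one reduction to an arbitrary language. Its size is the bit length of its output. A *kernel* is a compression into the same problem.
- We write $x^+=\max(x,0)$, and $\mathbf 1(P)$ is $1$ if $P$ holds and $0$ otherwise. Intervals $[a,b]$ consist of integers, and logarithms are binary.

## 2 Storing a Truth Table in Interval Variables

This section builds an instance in which $r$ binary choices read any one of $2^r$ stored bits. Each value is either *light*, with weight $W-1$, or *heavy*, with weight $W$.

### 2.1 Chains

A *chain with $M$ tracks* is a run of consecutive values divided into *blocks* of $M$ values. The values of a block lie, in order, on *tracks* $0,\dots,M-1$. Every set of $M$ consecutive values of the chain is the domain of an interval variable.

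Some blocks are *registers*, numbered from $0$ in order, and all their values are light. The first and last blocks are registers. The blocks between registers $j-1$ and $j$ are specified by a multiset $\mathcal B_j$ of track intervals $[\sigma,\tau]$, called *barriers*. Each barrier gives one block, which is heavy exactly on tracks $\sigma,\dots,\tau$. These blocks are placed in non-decreasing order of $\tau$.

A cover of a chain meets every block. We call it *tight* if it meets each block exactly once.

**Proposition 1**
*A set with one value per block covers the chain if and only if its tracks are non-increasing. Among the tight covers that use tracks $y_0\ge y_1\ge\cdots$ in the registers, the least number of heavy values is*
$$\sum_j\#\{[\sigma,\tau]\in\mathcal B_j:\ \sigma\le y_j\text{ and }y_{j-1}\le\tau\}.\tag{1}$$

**Proof of Proposition 1**
The set is a cover exactly when its successive values differ by at most $M$. This means that the track never increases.

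Between registers $j-1$ and $j$ the track stays in $[y_j,y_{j-1}]$, so each barrier counted in (1) contributes a heavy value. To attain (1), stay on track $y_{j-1}$ through the barriers with $\tau<y_{j-1}$, which come first, and use track $y_j$ afterwards. □

**The Product Chain.** Take three tracks, two registers and $c$ copies of the barrier $[1,1]$. If both registers must use track $1$, a tight cover has $c$ heavy values. If at most one must, the tracks $(1,0)$ or $(2,1)$ give a tight cover with none. We call this the *product chain with coefficient $c$*.

### 2.2 The Table Chain

Let $r\ge1$ and $N=2^r$. We identify $z\in\{0,1\}^r$ with the integer $\sum_j z_j2^{j-1}$, and we fix a table $T:[0,N-1]\to\{0,1\}$. Register $j$ is meant to hold the first $j$ bits of $z$. Only the bit $z_j$ will be imposed on it, and the barriers will make it optimal to copy the other bits from register $j-1$.

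The chain has $M=2rN$ tracks and registers $0,\dots,r+1$. For $1\le j\le r$, put $N_j=2^{j-1}$ and $\lambda_j=2^{r-j+1}$. Define a strictly increasing map $\pi_j$ from $[0,2^j-1]$ to the tracks by
$$\pi_j(bN_j+y)=2N(r-j)+bN+y\qquad(b\in\{0,1\},\ 0\le y<N_j).$$
Also put $\pi_0(0)=M-1$.

The *port* $P_{j,b}$ is the interval of values of register $j$ on the tracks $\pi_j(bN_j+y)$, for $0\le y<N_j$. The two ports of a register are not adjacent, and they lie on higher tracks than the ports of later registers.

Put $E_r(p)=N-1-p+T(p)$ for $0\le p<N$, and $E_r(N)=0$. Each difference $E_r(p)-E_r(p+1)$ is $0$, $1$ or $2$. The barriers are as follows:

- For $1\le j\le r$ and $0\le s\le 2N_j-2$, the multiset $\mathcal B_j$ has $\lambda_j$ copies of $[\pi_j(s+1),\ \pi_{j-1}(s\bmod N_j)]$.
- For $0\le s<N$, the multiset $\mathcal B_{r+1}$ has $E_r(s)-E_r(s+1)$ copies of $[0,\pi_r(s)]$.

The chain has $O(rN)$ blocks, so its size is polynomial in $N$.

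**Proposition 2**
*For $z\in\{0,1\}^r$, the least number of heavy values in a tight cover that meets $P_{1,z_1},\dots,P_{r,z_r}$ is $g(z)+T(z)$, where $g$ is defined, independently of $T$, by*
$$g(z)+\sum_{j=1}^r(N-2^{j-1})(1-z_j)+\sum_{i<j}2^{r-j+i}z_iz_j=rN.\tag{2}$$

**Proof of Proposition 2**
We minimize (1). The tracks of registers $0$ and $r+1$ do not affect it, so we take them to be $M-1$ and $0$. Any choice within the prescribed ports then gives non-increasing tracks.

If $y_r=\pi_r(p)$, the contribution of $\mathcal B_{r+1}$ telescopes to $E_r(p)$. For $j\le r$, suppose that $y_{j-1}=\pi_{j-1}(p)$ and $y_j=\pi_j(z_jN_j+y)$. The barriers of index $s$ count exactly when $s<z_jN_j+y$ and $(s\bmod N_j)\ge p$. Hence $\mathcal B_j$ contributes
$$\lambda_j\bigl(z_j(N_j-p)+(y-p)^+\bigr).$$
Let $E_j(p)$ be the least contribution of $\mathcal B_{j+1},\dots,\mathcal B_{r+1}$ when $y_j=\pi_j(p)$. Then
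$$E_{j-1}(p)=\lambda_jz_j(N_j-p)+\min_{0\le y<N_j}\bigl(\lambda_j(y-p)^++E_j(z_jN_j+y)\bigr).\tag{3}$$

We claim that $0\le E_j(p)-E_j(p+1)\le\lambda_j$ for $1\le j\le r$ and $0\le p<2^j-1$. This holds for $j=r$, since $\lambda_r=2$. If it holds for $j$, the expression minimized in (3) is non-increasing for $y\le p$ and non-decreasing for $y\ge p$. Therefore
$$E_{j-1}(p)=\lambda_jz_j(N_j-p)+E_j(z_jN_j+p).\tag{4}$$
For $j\ge2$, the successive decreases of (4) lie between $0$ and $2\lambda_j=\lambda_{j-1}$. This proves the claim, and with it (4) for all $j$.

Put $p_j=\sum_{i\le j}z_i2^{i-1}$. Unrolling (4) and using $\lambda_jN_j=N$ gives
$$\begin{aligned}E_0(0)&=\sum_j\lambda_jz_j(N_j-p_{j-1})+N-1-p_r+T(z)\\&=N-1+\sum_j(N-2^{j-1})z_j-\sum_{i<j}2^{r-j+i}z_iz_j+T(z).\end{aligned}$$
Since $N-1+\sum_j(N-2^{j-1})=rN$, this equals $g(z)+T(z)$. □

**Example 1.** Let $r=2$ and let $T$ be exclusive-or. The ports of register 1 are on tracks $\{8\}$ and $\{12\}$, and those of register 2 are on $\{0,1\}$ and $\{4,5\}$. The barriers are:

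- in $\mathcal B_1$, four copies of $[12,15]$;
- in $\mathcal B_2$, two copies each of $[1,8]$, $[5,8]$ and $[4,12]$;
- in $\mathcal B_3$, one copy of $[0,1]$ and two of $[0,4]$.

For $z=0,1,2,3$, the minimum of (1) is $3,7,6,6$. Subtracting $g=3,6,5,6$ leaves the table $0,1,1,0$.

### 2.3 A Lower Bound for Summaries

**Proposition 3**
*Let $1\le r\le k$ and $W\ge r2^r+2$. For every decoder, some instance with at most $k$ holes and weights in $\{W-1,W\}$ has no summary shorter than $\lfloor k/r\rfloor(2^r-1)$ bits. In particular, $2^k-1$ bits are needed when $W=k2^k+2$, and $\Omega(kW/\log^2W)$ bits are needed whenever $4\le W\le2^k$.*

**Proof of Proposition 3**
Take $\lfloor k/r\rfloor$ disjoint table chains whose tables satisfy $T(0)=0$. For each chain and each $j$, add a variable with domain $P_{j,0}\cup P_{j,1}$, which has one hole. Since $|\mathcal B_{r+1}|=N-1$, the domains do not depend on the tables.

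By (2) we have $g(z)+T(z)\le rN+1\le W-1$, whereas an extra value costs at least $W-1$. Tight covers are therefore optimal in every branch. By Proposition 2, the value of $F$ on a branch is a constant plus one term $g(z)+T(z)$ per chain.

Now compare the all-zero branch with the branches that differ from it in one chain only. The differences reveal every entry of every table. The $2^{\lfloor k/r\rfloor(2^r-1)}$ choices of tables thus need distinct summaries, which gives the bound.

For the first special case take $r=k$. For the second, take the largest $r$ with $r2^r+2\le W$. Then $1\le r\le\log W\le k$ and $2^r=\Omega(W/\log W)$. □

## 3 Lower Bound for Polynomial-Time Compression

A compression has to preserve only one yes/no answer, so counting no longer suffices. This section first cancels the term $g$, which turns a table chain into an arbitrary Boolean constraint. It then packs many satisfiability problems into one instance.

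### 3.1 Simulating Boolean Constraints

**Proposition 4**
*Consider $q\ge1$ Boolean constraints, each given by a truth table on $r$ distinct variables, with each variable in at most $d$ constraints. Let $W\ge d(r2^r+1)+1$. One can construct in polynomial time an integer $C$ and an instance such that:*

- *all weights belong to $\{W-1,W\}$;*
- *each domain has at most one hole, and there are at most $qr(r+3)$ holes in total;*
- *$\mathrm{opt}-C$ is the least number of constraints violated by a truth assignment.*

**Proof of Proposition 4**
For each Boolean variable $x$, create a block of two light values $x^0,x^1$, and an interval variable with this block as its domain. For an interval $J$, a *link from the condition $x=b$ to $J$* is a variable with domain $\{x^{1-b}\}\cup J$.

For each constraint, on variables $z_1,\dots,z_r$, create the following chains on fresh values:

- A table chain in which $T(z)=1$ exactly when $z$ violates the constraint. Link each condition $z_j=b$ to $P_{j,b}$.
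- For each $i<j$, a product chain with coefficient $2^{r-j+i}$. Link $z_i=1$ and $z_j=1$ to track $1$ of its first and second register respectively.
- For each $j$, a product chain with coefficient $N-2^{j-1}$. Link $z_j=0$ to track $1$ of each of its two registers.

This uses $2r+r(r-1)+2r=r(r+3)$ links per constraint, and only links have holes. Let $\beta$ be the total number of blocks, and put $C=(W-1)\beta+qrN$.

Given a truth assignment, select $x^b$ whenever $x=b$. This covers the links whose conditions are false. In each chain, take a cheapest tight cover that meets the intervals linked from true conditions. By Proposition 2 and (2), the chains of one constraint then contain exactly $rN+T(z)$ selected heavy values. The total weight is $C$ plus the number of violated constraints.

Conversely, let $S$ be any cover. Choose a truth assignment such that $x=b$ implies $x^b\in S$. Call $x$ *doubled* if $S$ contains both $x^0$ and $x^1$. The *excess* of a chain or of a Boolean block is the weight of $S$ in it, minus $W-1$ per block. Excesses are non-negative.

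Consider a constraint with no doubled variable. The set $S$ meets all intervals of its chains that are linked from true conditions. If $S$ is tight on all these chains, their total excess is at least $rN+T(z)$. Otherwise their excess is at least $W-1\ge rN+1$.

The block of a doubled variable has excess $W-1\ge d(rN+1)$, which pays $rN+1$ for every constraint containing that variable. Summing over all constraints, $w(S)$ is at least $C$ plus the number of violated constraints. □

### 3.2 Combining Many Formulas

We use two results of Dell and van Melkebeek [5]. Each of the following implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$:

- **(A)** For some NP-hard language and some polynomially bounded $t(s)\ge1$, the problem of deciding whether at least one of $t(s)$ strings of length at most $s$ is in the language has a compression of size $O(t(s))$. This is a special case of their Complementary Witness Lemma.
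- **(B)** For some $\varepsilon>0$, Vertex Cover on $n$-vertex graphs has a compression of size $O(n^{2-\varepsilon})$.

**Proposition 5**
*Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $0<\varepsilon<1$. The following hold even when all weights are in $\{W-1,W\}$ and each domain has at most one hole.*

1. *For every fixed $\alpha\ge0$, the lower side restricted to $W\le k^\alpha$ has no compression of size $O(k^{1+\alpha-\varepsilon})$.*
2. *For every fixed $\kappa>0$, the lower side has no compression of size $O(k^\kappa W^{1-\varepsilon})$. In particular it has no kernel polynomial in $k$, even with weights written in unary.*

**Proof of Proposition 5**
For $\alpha=0$, regard the vertices of a graph as values of weight one and its edges as domains. Then $k\le n^2$, and (B) applies.

Let $\alpha>0$. Fix an integer $c\ge\max(4,4/\alpha,9/\varepsilon)$ and put $e=\lfloor\alpha c\rfloor$. For a given $s$, define
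$$G=s^{c-4},\qquad\rho=\lfloor\log(s^{e-4})\rfloor,\qquad t=G2^\rho\ge\tfrac12s^{c(1+\alpha)-9}.$$
Take $t$ instances of 3-SAT of length at most $s$, with three distinct variables per clause. Write them over a common set of $s$ variables, and index them as $\varphi_{\gamma,u}$ with $1\le\gamma\le G$ and $u\in\{0,1\}^\rho$.

For each $\gamma$, introduce a vector $u^\gamma$ of $\rho$ Boolean variables and a copy $x^\gamma$ of the $s$ formula variables. Introduce also flags $f_0,\dots,f_G$. For each $\gamma$ and each of the at most $2s^3$ possible clauses $Q$, impose the constraint

> if $f_{\gamma-1}=0$, $f_\gamma=1$ and $Q$ occurs in $\varphi_{\gamma,u^\gamma}$, then $x^\gamma$ satisfies $Q$.

The constraints with $\gamma=1$ also require $f_0=0$, and those with $\gamma=G$ also require $f_G=1$.

In any solution the flags pass from $0$ to $1$ at some $\gamma$, so $x^\gamma$ satisfies $\varphi_{\gamma,u^\gamma}$. Conversely, a satisfying assignment of $\varphi_{\gamma,u}$ gives a solution with $u^\gamma=u$ in which the flags change only at $\gamma$. The system is therefore solvable exactly when one of the formulas is satisfiable.

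Apply Proposition 4 with $r=\rho+5=O(\log s)$, $q\le2s^3G$, $d=4s^3$ and the least permitted $W$. The instance has $O(s^{c-1}\log^2s)$ holes, and $W=O(s^{e-1}\log s)$.

Bounded $s$ can be handled by brute force. For large $s$, duplicate a link to a port, which has exactly one hole, until $k=s^c$. Then $W\le k^\alpha$. A compression as in statement 1 would output $O(s^{c(1+\alpha)-c\varepsilon})=O(t)$ bits, and (A) applies.

For statement 2, take $\alpha=\kappa/\varepsilon$. If $W\le k^\alpha$, then $k^\kappa W^{1-\varepsilon}\le k^\alpha$, a size excluded by statement 1. The weights of these instances are polynomially bounded, so they can be written in unary. □

## 4 A Nearly Matching Upper Bound

This section shows that $O(kW\log(2kW))$ bits always suffice.

**Outline of the Method.** We express the computation of $F(X)$ as a program acting on a binary word with $W$ ones. The set $X$ affects only $K$ moves of the program, each of which adds $W$ letters to the word. We replace the moves in between by a normal form. That form has a short description unless it forces many letters to be zero. Such letters can be deleted, and each letter is deleted only once.

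### 4.1 A Connection to Comparator Networks

A *state of length $L$* consists of an integer *counter* and a binary word of length $L$ with exactly $W$ ones. We represent it by the function $h$ on $[0,L]$ for which $h(p)$ is the counter plus the number of ones among the first $p$ letters. A *program* is a sequence of the following moves:

- An *exchange at $j$*, for $1\le j<L$, turns $01$ into $10$ at positions $j,j+1$ and leaves other pairs unchanged. Equivalently, it replaces $h(j)$ by $\min(h(j-1)+1,\ h(j+1))$.
- A *rotation* adds the first letter to the counter and moves that letter to the end.
- A *padding* appends a zero.
- A *gate at $a$*, for $0\le a\le L$, appends $W$ zeros. If the gate is *on*, it also moves all ones from the first $a$ positions to the leftmost new positions, and adds their number to the counter. If it is *off*, it does nothing more.

All moves commute with adding a constant to the counter. A gate at $a$ also commutes with every exchange at $j<L$ with $j\ne a$. Indeed, the gate either leaves both letters alone, or counts and erases both.

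**Proposition 6**
*In time polynomial in $W$ and the input length, one can construct a program with one gate per piece and the following property. If it starts from the word $1^W$ with counter $0$, and exactly the gates of $X$ are on, its final counter is $F(X)$ plus a constant independent of $X$.*

**Proof of Proposition 6**
For $t=1,\dots,m$, first introduce value $t$. Then process the intervals ending at $t$ that must be met, namely the domains of interval variables and the pieces in $X$.

Let $H(0)$ be the least weight of a subset of $[1,t]$ that meets the intervals processed so far. For $1\le p\le t$, let $H(p)$ be the same minimum over the subsets that contain a value at least $p$. Initially $H(0)=0$, and at the end $H(0)=F(X)$. Introducing $t$ has the effect
$$H(t)\leftarrow H(0)+w(t),\qquad H(p)\leftarrow\min\bigl(H(p),H(0)+w(t)\bigr)\quad(p<t),\tag{5}$$
and processing $[b,t]$ has the effect
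$$H(p)\leftarrow H(\max(p,b)).\tag{6}$$

We divide the word into groups $G_1\cdots G_tR$, possibly empty, whose lengths do not depend on $X$. The invariant is that, for $0\le p\le t$, the counter plus the number of ones in $G_1\cdots G_p$ equals $H(p)$, up to a constant independent of $p$ and $X$. Initially $R=1^W$.

*Introducing $t$.* Rename $R$ as $G_t$. For $i=1,\dots,W-w(t)$, append a zero and apply the exchanges at $L-1,L-2,\dots,i$, where $L$ is the new length. This pass turns $1^{i-1}u\,1\,0^c\,0$ into $1^iu\,0^{c+1}$. So after pass $i$, the word is $1^i$ followed by the original word with its last $i$ ones changed to zeros.

Now rotate $W-w(t)$ times, and let the rotated ones form the new $R$. The counter grows by a constant. The groups $G_1\cdots G_t$, which held all $W$ ones, retain only the first $w(t)$ of them. This is (5).

*An interval variable with domain $[b,t]$.* Rotate all letters of $G_1\cdots G_b$ to the end, where they join $R$, and leave these groups empty. This is (6).

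*A piece $[b,t]$.* Apply a gate at the length of $G_1\cdots G_b$, and let the new letters join $R$. This is (6) if the gate is on, and it leaves $H$ unchanged otherwise. □

**Proposition 7**
*Suppose that, at some point of a program, a given position holds a zero for every setting of the gates. One can delete this letter and rewrite the remaining moves in polynomial time so that the final counter is unchanged. No move is added, and all gates are kept.*

**Proof of Proposition 7**
Mark the zero and follow it through the remaining moves. An exchange involving it always produces the other letter followed by a zero. Drop that exchange and put the mark on the right-hand position. A rotation of the marked letter adds nothing to the counter, so drop it and move the mark to the end.

Every other move leaves the marked letter equal to zero. On the unmarked letters it acts as a move of the same kind, once positions are renumbered. □

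### 4.2 A Normal Form between Two Gates

A *segment* is a sequence of exchanges and rotations. For a list $x$ of $L\ge W$ integers, let $\operatorname{Top}(x)$ be the sum of its $W$ largest entries. We use two elementary facts:

- **(T1)** Raising one entry from $c-1$ to $c$ raises $\operatorname{Top}$ by one if fewer than $W$ other entries are at least $c$. Otherwise it leaves $\operatorname{Top}$ unchanged.
- **(T2)** We have $\operatorname{Top}(x)=\min_\theta\bigl(W\theta+\sum_i(x_i-\theta)^+\bigr)$, and the minimum is attained when $\theta$ is the $W$-th largest entry.

For an integer list $v=(v_1,\dots,v_L)$, a state $h$ and $0\le q\le L$, define
$$(\Phi_vh)(q)=\min_{0\le p\le L}\left(h(p)+\operatorname{Top}\Bigl(\Bigl\lceil\frac{v_i-p}{L}\Bigr\rceil-\mathbf 1(i>q)\ :\ 1\le i\le L\Bigr)\right).\tag{7}$$
For each $p$, the expression grows by $0$ or $1$ at each step of $q$, and by $W$ from $q=0$ to $q=L$. Hence $\Phi_vh$ is again a state.

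**Proposition 8**

1. *$\Phi_{(1,\dots,L)}$ is the identity.*
2. *$\Phi_v$ followed by an exchange at $j$ is $\Phi_{v'}$, where $v'$ is obtained by ordering $v_j,v_{j+1}$ with the larger first.*
3. *$\Phi_v$ followed by a rotation is $\Phi_{(v_2,\dots,v_L,v_1+L)}$.*

*Consequently every segment acts as some $\Phi_v$, where the entries of $v$ are distinct modulo $L$ and can be computed in polynomial time.*

**Proof of Proposition 8**
*Statement 1.* The entries in (7) are $\mathbf 1(i>p)-\mathbf 1(i>q)$. Their sum over the $W$ positions that hold ones is $h(q)-h(p)$. Every term of the minimum is therefore at least $h(q)$, and $p=q$ gives equality.

*Statement 2.* For $q\ne j$, swapping $v_j$ and $v_{j+1}$ does not change the multiset of entries in (7). For $q=j$, fix $p$, and let $A\ge B$ be the ceilings belonging to the larger and the smaller of $v_j,v_{j+1}$. The remaining entries are the same for $q=j-1,j,j+1$, so we omit them from the notation. It suffices to show
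$$\operatorname{Top}(A,B-1)=\min\bigl(\operatorname{Top}(A-1,B-1)+1,\ \operatorname{Top}(A,B)\bigr).$$
By (T1), the left side is at most each term on the right. Suppose it is less than $\operatorname{Top}(A,B)$. By (T1) and $A\ge B$, fewer than $W-1$ remaining entries are at least $B$, and hence fewer than $W-1$ are at least $A$. Applying (T1) again gives $\operatorname{Top}(A,B-1)=\operatorname{Top}(A-1,B-1)+1$.

*Statement 3.* For $q<L$, a rotation replaces the value at $q$ by the value at $q+1$. The entries in (7) for the new list at $q$ are a permutation of those for $v$ at $q+1$. At $q=L$, both states equal their value at $0$ plus $W$. □

**Proposition 9**
*Given a segment on states of length $L$ and $a\in[0,L]$, one can compute in polynomial time a list $u$, a sequence $\mathcal E$ of exchanges none of which is at $a$, and a set $D$ of positions, such that:*

1. *The segment acts as $\Phi_u$ followed by $\mathcal E$, up to a fixed constant added to the counter.*
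2. *For every state $h$, all positions of $D$ hold zeros in $\Phi_uh$.*
3. *The data $u,a,D$ can be encoded in $O((W+|D|)\log(2L))$ bits.*

**Proof of Proposition 9**
Let $v$ be the list given by Proposition 8. Write $v_i=j_i+Le_i$, where $j_1,\dots,j_L$ is a permutation of $1,\dots,L$. The $i$-th entry in (7) is then
$$x_i=e_i+\mathbf 1(j_i>p)-\mathbf 1(i>q).$$

*A. Bounding the list.* Subtract the $W$-th largest $e_i$ from all the $e_i$. This changes $\Phi_v$ by a constant. Next replace each $e_i>2$ by $2$, and each $e_i<-2$ by $-2$.

Both before and after this replacement, the $W$-th largest $e_i$ is $0$. The $W$-th largest $x_i$ thus lies in $[-1,1]$, and in (T2) we may restrict $\theta$ to $[-1,1]$. For such $\theta$, an entry with $e_i\le-2$ contributes $0$, and an entry with $e_i\ge2$ contributes $x_i-\theta$. The replacement therefore lowers $\operatorname{Top}$ by $\sum_i(e_i-2)^+$, whatever $p$ and $q$ are.

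*B. Sorting on both sides of $a$.* Sort the first $a$ entries of the resulting list increasingly, and do the same for the last $L-a$. Call the result $u$. Reversing the two bubble sorts restores the list by adjacent swaps, none at $a$, each of which puts the larger entry first. Let $\mathcal E$ be the corresponding exchanges. Statement 1 follows from Proposition 8.

*C. Finding zeros.* From now on, let $j_i$, $e_i$ and $x_i$ refer to $u$. Give the index $j_i$ the *type* $2e_i+\mathbf 1(i\le a)$, which lies in $[-4,5]$. Call an index $j$ *dead* if at least $W$ indices greater than $j$ have a greater type. Put $D=\{i:j_i\text{ is dead}\}$.

Let $i\in D$ and fix $p$. When $q$ passes from $i-1$ to $i$, only $x_i$ changes, and it rises to $e_i+\mathbf 1(j_i>p)$. If $j_{i'}>j_i$ has a greater type, then either $e_{i'}\ge e_i+1$, or $e_{i'}=e_i$ and $i'\le a<i$. In both cases $x_{i'}\ge x_i$ at $q=i$.

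There are at least $W$ such $i'$, so $\operatorname{Top}$ does not change, by (T1). Thus $(\Phi_uh)(i)=(\Phi_uh)(i-1)$, which is statement 2.

*D. Encoding.* The types of the indices $1,\dots,L$ determine the entries of each sorted part, and hence $u$, $a$ and $D$. It suffices to encode the nine sets $U_\theta=\{j:\text{the type of }j\text{ exceeds }\theta\}$ for $-4\le\theta\le4$.

If $|U_\theta|\le W$, list its elements. Otherwise list its $W$ largest elements, together with the non-members that are smaller than all of them. These two lists determine $U_\theta$, and each listed non-member is dead. So at most $W+|D|$ indices are listed for each $\theta$. □

### 4.3 The Compression Algorithm

```
1 Build the program of Proposition 6.
2 Remove every padding, using Proposition 7.
3 FOR each of the K+1 segments, from first to last, DO
4   Let a be the position of the next gate, or 0 if there is none.
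5   Compute u, E, D by Proposition 9; output the code of (u,a,D).
6   Move E past the next gate, to the start of the next segment;
      if there is no next gate, discard E.
7   Delete the positions of D right after Φ_u, using Proposition 7.
8 For each gate, output the numbers of its variable and its piece.
```

Algorithm 1: Computing a summary. Only variables with holes are numbered in line 8.

**Proposition 10**
*From any instance with $k$ holes and weights in $[0,W]$, one can compute in polynomial time a string of $O(kW\log(2kW))$ bits that determines $F(X)-F(\varnothing)$ for every set $X$ of pieces. Decoding takes time polynomial in $k$ and $W$. In particular, the lower side has a compression of size $O(kW\log(2kW))$.*

**Proof of Proposition 10**
If $W$ exceeds the input length, the input itself is short enough, and it is decoded with (5) and (6). Otherwise we run Algorithm 1.

*Correctness.* After line 2 the program consists of $K+1$ segments, possibly empty, separated by gates. Replacing a segment by $\Phi_u$ and $\mathcal E$ changes the final counter by a constant independent of $X$. Line 6 is valid because $\mathcal E$ commutes with the gate, and because exchanges at the very end do not affect the counter. Line 7 is valid by Proposition 9.

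The decoder starts from $1^W$ with counter $0$. For each triple $(u,a,D)$ it applies $\Phi_u$ and deletes the positions of $D$. Except after the last triple, it then applies a gate at $a-|D\cap[1,a]|$, set according to $X$. The final counter is $F(X)$ plus a constant, which a second run with $X=\varnothing$ removes.

*Size and running time.* The length of the word starts at $W$, grows by $W$ at each gate, and never falls below $W$. Hence $L\le(K+1)W$ throughout, and the sizes of all the sets $D$ add up to at most $KW$. By Proposition 9, line 5 outputs in total
$$O\bigl(((K+1)W+KW)\log(2(K+1)W)\bigr)=O(kW\log(2kW))$$
bits. Line 8 adds $O(k\log(2k))$ bits. Each $\mathcal E$ has at most $L^2$ moves, so encoding and decoding run in the stated time.

*Compression.* We have $0\le F(X)-F(\varnothing)\le KW$. It is therefore enough to append the integer of $[-1,KW]$ nearest to $C-F(\varnothing)$, and to ask whether $F(X)-F(\varnothing)$ is at most this integer for some branch $X$. □

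The last question can be decided nondeterministically in time polynomial in $k$ and $W$. By the NP-completeness of Vertex Cover, it translates into a unit-weight instance of that size. So the lower side has a kernel polynomial in $k+W$.

## 5 Positioning of the Results

This section compares the bounds with earlier ones and identifies the ideas they borrow.

**Preprocessing of Global Constraints.** Bessiere et al. [2] proposed the number of holes as a parameter. The closest result is the kernel of Gaspers and Szeider [7] for unit weights, with $O(k^2)$ variables and values. For that case, Proposition 10 lowers the size to $O(k\log(2k))$ bits. Their algorithm keeps two advantages: it runs in linear time, and its output is an instance of the same constraint. Jansen and Bodlaender [8] showed earlier that weights can destroy a polynomial kernel, for Vertex Cover under different parameters.

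**Why Only One Side.** When the cost must equal a given target, the constraint is NP-hard without any hole, provided weights are written in binary. Domains $\{2i-1,2i\}$ with weights $0$ and $a_i$ encode Subset Sum. Unless P = NP, the completeness for interval domains stated in [1, Sect. 8] therefore does not extend to a fixed cost.

**Origins of the Lower Bounds.** The table chain adds one most significant bit per layer. This layout follows the exponential lower bound of Karpov, Pilipczuk and Zych-Pawlewicz [9] for planar mimicking networks. Krauthgamer and Rika [11] studied the memory needed to store all terminal cuts, which is the analogue of our summaries.

With $r$ layers, the weights in [9] reach $2^{\Theta(r^2)}$. The barriers of Sect. 2 need only $O(r2^r)$, and this is what makes our dependence on $W$ nearly tight. The explicit identity (2) is what lets us pass from counting to hardness of compression. The method of combining many instances into one comes from [4], [6] and [5].

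**Origins of the Upper Bound.** Recurrences (5) and (6) are a variant of the dynamic program in [1, Sect. 3]. The correspondence between networks of adjacent comparators, permutations and min-plus products is due to Tiskin [14] and to Krusche and Tiskin [12]. Pflueger [13] treats periodic permutations. Proposition 8 is a form of this correspondence for words with $W$ ones.

Step B of Proposition 9 is the usual parabolic factorization of a permutation [3]. Proposition 7 is the classical way to remove a wire from a comparator network [10]. What Sect. 4 adds is the simulation of the constraint by such a network, and the encoding whose length is charged to deleted letters.

## 6 Conclusion

For the lower side of the *sum of weights of distinct values* constraint, the limit of preprocessing is set by the product of the number of holes and the largest weight:

- For $4\le W\le2^k$, the worst-case length of a shortest summary lies between $\Omega(kW/\log^2W)$ and $O(kW\log(2kW))$.
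- For $W\le k^\alpha$, compression to $O(k^{1+\alpha}\log(2k))$ bits is possible, and the exponent cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

The logarithmic factors remain open. So does the question of whether a size close to $kW$ can be reached by a kernel, that is, by an instance of the constraint itself.
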